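# Imperfect Information Relaxations with Imperfect Penalties: Sharp Exponents for the Duality Gap in Optimal Stopping

Claude

*Autonomous unpublished manuscript*

With the ideal penalty, every information relaxation of a stochastic dynamic program gives a tight bound. We ask how fast the bound deteriorates when the penalty is slightly wrong, and how this rate depends on the relaxation. We study continuous-time optimal stopping problems with a regular exercise boundary, under relaxations that reveal some of the driving Brownian motions in advance. If the penalty error has volatility of order $\varepsilon$, the duality gap is at most $\varepsilon^{\kappa(\rho)-o(1)}$. Here $\rho^2$ is the largest revealed share of the variance of the motion across the exercise boundary. The exponent is exact when the revealed part of the error's volatility is Hölder continuous and nonzero at exercise. The function $\kappa$ is universal, continuous, and strictly decreasing from $\kappa(0)=2$ to $\kappa(1)=3/2$. We characterize it through the probability that a Brownian motion stays above a Brownian wall, and we bound it explicitly to within 0.09. The assumptions hold for American puts and exchange options in the Black–Scholes model.

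*Subject classifications:* dynamic programming; duality; optimal stopping; option pricing.

## 1. Introduction

The dual approach of Brown, Smith, and Sun (2010), henceforth BSS, bounds the value of a dynamic program by giving the decision maker (DM) advance information and charging a penalty for it. The analyst therefore makes two choices, a relaxation and a penalty. A distinctive feature of BSS is that the relaxation may be imperfect. In their option example, the DM sees future volatilities and interest rates but not future stock prices. With a crude penalty, this relaxation gave a better bound than perfect information gave with much more expensive penalties.

The theory explains only part of this observation. Proposition 2.3(i) of BSS shows that revealing less never weakens the bound. Their Proposition 2.3(ii) shows that a penalty error of size $\varepsilon$ produces a gap of at most order $\varepsilon$, whatever the relaxation. These results do not say whether concealing information improves a constant or improves the rate at which the gap closes.

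In this paper, we show that it can improve the rate, and we find the rate for optimal stopping problems with a regular exercise boundary. Let $\rho^2$ be the fraction of the variance of the distance to that boundary that is revealed in advance. For a nondegenerate penalty error with volatility of order $\varepsilon$, the gap is
$$\varepsilon^{\kappa(\rho)+o(1)}.$$
The exponent depends on the model and the relaxation only through $\rho$, and it takes every value in $[3/2,2]$. Thus any reduction in $\rho$ improves the bound by a power of $\varepsilon$. Information about motion parallel to the boundary has no effect on the exponent.

Dual bounds for options originate with Rogers (2002), Haugh and Kogan (2004), and Andersen and Broadie (2004). Ye and Zhou (2015) treat diffusions, and Brown and Smith (2022) survey the field. Belomestny et al. (2009) and Desai et al. (2012) bound the perfect information gap linearly in a mean-square measure of the error. Belomestny et al. (2013) obtain faster rates for nested simulation under a margin condition, with perfect information and a fixed finite set of exercise dates. Esmaeeli and Imkeller (2018) characterize stopping values in enlarged filtrations. We know of no earlier result in which the rate depends on the relaxation.

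Our analysis also borrows from the study of Brownian motion above a Brownian wall. Mallein and Miłoś (2018) use correlation inequalities to find the almost sure decay rate of the conditional survival probability. Ledger (2014) relates its second moment to Brownian motion in a wedge. We use both ideas. The equation that defines $\kappa$ is of the type that governs tails of random products (Kesten 1973).

Section 2 gives the framework and the main results, §3 applies them to options, and §4 concludes. The proofs are in Appendix A.

## 2. The Basic Framework and Results

We describe the stopping problem in §2.1, define the exponent in §2.2, and state the results on the gap in §2.3.

### 2.1. General Framework

Let $B$ and $W$ be independent standard Brownian motions of any finite dimensions, and let $\mathbb F$ be the filtration they generate. The relaxation $\mathbb G$ reveals the whole path of $B$ at time zero, so $\mathcal G_t=\mathcal F_t\vee\sigma(B)$, with the usual augmentation. The process $W$ remains a Brownian motion under $\mathbb G$.

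The DM chooses a stopping time $\tau\le T$ and receives $g_\tau$, where $g$ is $\mathbb F$-adapted and $\mathbb E\sup_t|g_t|<\infty$. Write the Snell envelope of $g$ as $V=V_0+M-A$, with $M$ a martingale, $A$ nondecreasing, and $M_0=A_0=0$. The ideal penalty is $M_\tau$. Under it, the DM receives $V_0-R_\tau$, where
$$R_t=V_t-g_t+A_t\ge0$$
is the *regret*. (BSS condition the increments of a penalty on $\mathbb G$. This does not change the expected penalty of a $\mathbb G$-adapted policy.)

Suppose that the analyst uses the penalty $M_\tau-\varepsilon N_\tau$ instead, where
$$N_t=\int_0^t h_s\cdot dB_s .$$
Here $h$ is $\mathbb F$-progressive and $\sup_t|h_t|$ has finite moments of all orders. We may omit errors of the form $\int h'\cdot dW$, because they have mean zero at $\mathbb G$-stopping times. The dual bound exceeds $V_0$ by the *duality gap*
$$\Gamma(\varepsilon)=\sup_{\tau}\ \mathbb E[\varepsilon N_\tau-R_\tau],\tag{1}$$
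where the supremum is over $\mathbb G$-stopping times $\tau\le T$.

We describe the exercise boundary through a signed distance $X$, which is positive in the continuation region.

**Assumption 2.1 (Regular Boundary).** *There are continuous $\mathbb F$-adapted processes $X,\alpha,\beta$ with $X_0>0$, a number $\theta\in(0,1/2]$, and a random variable $K\ge1$ with finite moments of all orders, with the following properties. Put $v_t=(|\alpha_t|^2+|\beta_t|^2)^{1/2}$ and*
$$D(s,t)=X_t-X_s-\alpha_s\cdot(B_t-B_s)-\beta_s\cdot(W_t-W_s).$$

*(a) For $s<t\le T$, we have $1/K\le v_t\le K$, $\ |\alpha_t-\alpha_s|+|\beta_t-\beta_s|\le K(t-s)^\theta$, and $D(s,t)\le K(t-s)^{1/2+\theta}$.*

*(b) We have $\sup_tR_t\le K$ and $A_t=\int_0^tf_s1\{X_s\le0\}\,ds$ with $1/K\le f\le K$. For $t<T$, we have $V_t=g_t$ if $X_t\le0$, and $V_t-g_t\ge\min(X_t,1)^2/K$ if $X_t>0$.*

*(c) For each $T'<T$, there is a random variable $K'$ with finite moments of all orders such that $D(s,t)\ge-K'(t-s)^{1/2+\theta}$ and $V_t-g_t\le K'X_t^2$ for $s<t\le T'$.*

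In words, $X$ is locally Brownian, waiting in the exercise region is costly, and the value separates quadratically from the reward. Condition (c) is imposed only away from $T$, which allows the singular boundary that options have near expiration.

The time $\tau^*=\inf\{t:X_t\le0\}\wedge T$ is optimal, and $R_{\tau^*}=0$. We assume $\mathbb P(\tau^*<T)>0$ and define
$$\rho_t=|\alpha_t|/v_t,\qquad \rho^*=\text{the essential supremum of }\rho_{\tau^*}\text{ on }\{\tau^*<T\}.$$
Perfect information corresponds to $\rho^*=1$.

### 2.2. The Exponent

Let $Y$ and $Y'$ be independent scalar Brownian motions, and let $Z=\rho Y+\sqrt{1-\rho^2}\,Y'$ for $\rho\in[0,1]$. For $x>0$, define
$$\Pi_x=\mathbb P(x+Z_t>0\text{ for all }t\le1\mid Y),\qquad \zeta(\rho,q)=\lim_{x\downarrow0}\frac{\log\mathbb E[\Pi_x^q]}{\log x}.$$
Thus $\Pi_x$ is the chance of escaping from a boundary at distance $x$, as judged by a DM who has seen $Y$.

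**Proposition 2.1 (Properties of the Exponent).** *The limit $\zeta$ exists and is continuous on $[0,1]\times[1,3]$. The equation*
$$\zeta(\rho,q)=2(q-1)\tag{2}$$
*has a unique solution $q=\kappa(\rho)$ in $[1,2]$. Moreover:*

*(i) $\kappa$ is continuous and strictly decreasing, with $\kappa(0)=2$ and $\kappa(1)=3/2$.*

*(ii) With $\mu=\pi/\arccos(-\rho^2)$,*
$$1+\frac1{3-\mu}\le\kappa(\rho)\le1+\frac\mu2 .\tag{3}$$

*(iii) $\kappa(\rho)=2-(4/\pi)\rho^2+o(\rho^2)$ as $\rho\to0$.*

The two sides of (3) never differ by more than 0.09. They also show that $\kappa(\rho)-3/2$ is of order $\sqrt{1-\rho^2}$ near $\rho=1$. The first bit of concealed noise therefore has a disproportionate effect.

### 2.3. The Duality Gap

Our main result identifies $\kappa(\rho^*)$ as the order of the gap.

**Theorem 2.1 (Order of the Gap).** *Suppose Assumption 2.1 holds.*

*(i) For every error $N$ as in §2.1, $\Gamma(\varepsilon)\le\varepsilon^{\kappa(\rho^*)-o(1)}$ as $\varepsilon\downarrow0$.*

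*(ii) Suppose also that $h_{\tau^*}\ne0$ almost surely on $\{\tau^*<T\}$, and that on each $[0,T']$ with $T'<T$ the process $h$ is $\theta$-Hölder, with a constant having finite moments of all orders. Then*
$$\lim_{\varepsilon\downarrow0}\frac{\log\Gamma(\varepsilon)}{\log\varepsilon}=\kappa(\rho^*).$$

An informal argument explains Equation (2). Departing from $\tau^*$ at distance $x$ from the boundary costs about $x^2$. It pays off mainly when the path then escapes from the boundary, so its benefit is about $\varepsilon\Pi_x$. The DM departs only when the revealed path makes this worthwhile, and she gains
$$\mathbb E(\varepsilon\Pi_x-x^2)^+\le\varepsilon^qx^{2-2q}\,\mathbb E[\Pi_x^q]\approx\varepsilon^qx^{\zeta(\rho,q)-2(q-1)}.$$
The largest $q$ that controls all scales $x$ at once is $\kappa(\rho)$. The proof must show that fully adaptive policies do no better, and that rare favorable paths of $B$ deliver this much.

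Part (i) rests on the following bound, which does not involve the penalty error. It limits how far any $\mathbb G$-adapted policy can stray from $\tau^*$ for a given regret.

**Proposition 2.2 (Growth of Regret).** *Under Assumption 2.1,*
$$\Delta(\varepsilon):=\sup_\tau\mathbb E\big[\varepsilon|\tau-\tau^*|^{1/2}-R_\tau\big]\le\varepsilon^{\kappa(\rho^*)-o(1)},$$
*where the supremum is over $\mathbb G$-stopping times $\tau\le T$.*

The complementary slackness theorem of BSS says that an optimal primal policy also solves the dual problem when the penalty is optimal. Our results give a quantitative counterpart.

**Corollary 2.1 (Approximate Complementary Slackness).** *Suppose the conditions of Theorem 2.1(ii) hold and $\rho^*>0$. If $\tau_\varepsilon$ attains at least half of the supremum in (1), then*
$$\mathbb E|\tau_\varepsilon-\tau^*|^{1/2}=\varepsilon^{\kappa(\rho^*)-1+o(1)}.$$

Thus a smaller $\rho^*$ also brings the dual policies closer to the optimal one. This is relevant when they are used to improve a heuristic, as in §4.6 of BSS.

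## 3. Example: Exchange Options and Puts

### 3.1. The Model

Let $r$ be the interest rate, and let $B$ and $W$ be scalar. Two assets have risk-neutral dynamics
$$\frac{dS^1_t}{S^1_t}=r\,dt+\sigma_1\big(c\,dB_t+\sqrt{1-c^2}\,dW_t\big),\qquad \frac{dS^2_t}{S^2_t}=(r-\delta)\,dt+\sigma_2\,dB_t .$$
We assume $\delta>0$ and $v^2=\sigma_1^2-2c\sigma_1\sigma_2+\sigma_2^2>0$. The option pays $g_t=e^{-rt}(S^2_t-S^1_t)$ if exercised before $T$, and the positive part of this amount at $T$. We assume that immediate exercise is not optimal.

If $\sigma_2>0$, the relaxation reveals the path of the second asset, and the inner problem is one-dimensional. If $\sigma_2=0$ and $\delta=r$, the option is the ordinary American put, and $B$ is a signal with correlation $c$ to the stock's returns.

**Proposition 3.1 (Regularity of the Example).** *This model satisfies Assumption 2.1, with $\rho^*=|c\sigma_1-\sigma_2|/v$.*

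### 3.2. Penalties and Results

Suppose the penalty is the gain from a hedge whose position in the second asset is wrong by $\varepsilon$ units. Then $h_t=\pm\sigma_2e^{-rt}S^2_t$. A similar error in the first asset gives $h_t=\pm c\sigma_1e^{-rt}S^1_t$. Theorem 2.1(ii) applies to each error whenever its coefficient is nonzero. Table 1 shows the resulting exponents.

**Table 1.** Bounds on the exponent from (3), rounded outward.

| $\rho^*$ | 0 | 0.25 | 0.5 | $1/\sqrt2$ | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Lower | 2 | 1.928 | 1.782 | 1.666 | 1.571 | 1.5 |
| Upper | 2 | 1.962 | 1.862 | 1.750 | 1.625 | 1.5 |

For independent assets with equal volatilities, $\rho^*=1/\sqrt2$, and the exponent lies between $5/3$ and $7/4$. If instead $c=\sigma_2/\sigma_1$, then $\rho^*=0$. In that case the DM sees the entire future of one asset, yet the gap is of order $\varepsilon^{2+o(1)}$, because that asset is uncorrelated with the price ratio that determines exercise.

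## 4. Conclusions

In regular stopping problems, the relaxation determines the power with which penalty errors enter the dual bound. This suggests a rule for choosing among tractable relaxations: conceal as much as possible of the noise that moves the state across the exercise boundary.

Several questions remain. We have not found a closed form for $\kappa$ or removed the $o(1)$ from the exponent. We have not verified Assumption 2.1 for the stochastic volatility model of BSS, where more would need to be known about the exercise surface. It would also be useful to find the corresponding exponents for switching and inventory problems.

## Appendix A. Proofs

### A.1. Increasing Functionals

Call a Borel functional of a scalar path *increasing* if it does not decrease when we add to the path a continuous nondecreasing function that starts at zero. We use a standard form of the Harris inequality.

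**Lemma A.1.** *If $\phi$ is a bounded increasing functional of a Brownian motion $Y$, then $\phi=\mathbb E\phi+\int\psi\,dY$ with $\psi\ge0$. Any two such functionals have nonnegative covariance.*

*Proof.* Let $s<t$, and let $C$ be an event determined by time $s$. Condition on the path up to $s$, the bridge on $[s,t]$, and the increments after $t$. Then $\phi$ is a nondecreasing function of the independent centered variable $Y_t-Y_s$. Hence
$$\mathbb E\Big[1_C\int_s^t\psi_u\,du\Big]=\mathbb E[1_C\,\phi\,(Y_t-Y_s)]\ge0,$$
so $\psi\ge0$ almost everywhere. The covariance of two such functionals is $\mathbb E\int\psi\psi'\,dt\ge0$. $\square$

### A.2. Proof of Proposition 2.1

Write $m(x)=\mathbb E[\Pi_x^q]$. In this proof, $c$ and $C$ denote positive constants that do not depend on $(\rho,q)\in[0,1]\times[1,3]$. The reflection principle and Jensen's inequality give $cx^q\le m(x)\le x$ for $x\le1$.

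*Existence.* Apply Lemma A.1 first to $Y'$ and then to $Y$. With Jensen's inequality, this gives
$$\mathbb E\big[\mathbb P(x+Z>0\text{ on }[0,s],\ Z_s\ge3\mid Y)^q\big]\ge c\,m(x),\qquad \tfrac12\le s\le1.\tag{4}$$
A path that starts at $x$ stays positive on $[0,1+y^{-2}]$ if it satisfies the event in (4) with $s=1$ and then does not fall by 1 during the remaining time. Independence of increments and scaling give
$$m(xy)\ge c\,m(x)m(y),\qquad x,y>0.\tag{5}$$
By Fekete's lemma, the limit $\zeta$ exists.

*Continuity.* Let $x,y\le1$. By (5), $m(zy)\le C\max(1,z)^qm(y)$ for all $z>0$. Consider again survival on $[0,1+y^{-2}]$. Condition at time 1, and apply Minkowski's inequality to the later increments of $Y$. We obtain
$$m(xy/2)^{1/q}\le C\,m(y)^{1/q}\,\big\|\mathbb E\big[1\{x+Z>0\text{ on }[0,1]\}(1+Z_1^+)\mid Y\big]\big\|_q .$$
With $a=\log(1/x)$, the last norm is at most
$$(1+a)m(x)^{1/q}+\|e^{Z_1-a}\|_3\le C(1+a)m(x)^{1/q}.$$
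Since $m(xy/2)\ge c\,m(xy)$ by (5), it follows that $m(xy)\le C(1+a)^3m(x)m(y)$. Iterating this bound and (5) along the powers of $x$ yields
$$\Big|\zeta-\frac{\log m(x)}{\log x}\Big|\le\frac{C+3\log(1+a)}{a}.$$
The convergence is therefore uniform in $(\rho,q)$.

Now $\Pi_x$ is the image of a fixed indicator under the Mehler operator
$$(O_\rho F)(Y)=\mathbb E\big[F(\rho Y+\sqrt{1-\rho^2}\,Y')\mid Y\big].$$
These operators are strongly continuous in $\rho$ on $L^2$. Hence $m(x)$, and therefore $\zeta$, is continuous in $(\rho,q)$. They also satisfy $O_{\rho\rho'}=O_\rho O_{\rho'}$, so Jensen's inequality shows that $m(x)$ is nondecreasing in $\rho$.

*The root.* By Hölder's inequality, $\zeta$ is concave in $q$ and $\zeta/q$ is nonincreasing. Also $\zeta$ is nondecreasing in $q$, and $\zeta(\rho,1)=1$. Its slopes therefore lie in $[0,1]$. Directly from the definition, $\zeta(0,q)=q$ and $\zeta(1,q)=1$.

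For $\rho<1$, $\mathbb E[\Pi_x^2]$ is the probability that two Brownian motions with correlation $\rho^2$, started at $x$, both stay positive until time 1. After a linear change of coordinates, this is survival in a planar wedge of angle $\omega=\arccos(-\rho^2)$. That probability is of order $x^{\pi/\omega}$ (DeBlassie 1987). Thus $\zeta(\rho,2)=\mu\in[1,2]$.

It follows that $\zeta(\rho,q)-2(q-1)$ is strictly decreasing in $q$, equals 1 at $q=1$, and is nonpositive at $q=2$. So the root $\kappa$ is unique and continuous, with the stated endpoint values. For $q\in[1,2]$, we have $1+(\mu-1)(q-1)\le\zeta(\rho,q)\le\mu$. Setting $q=\kappa$ gives (3).

*Strict monotonicity.* Let $0\le\rho'<\rho$ and $q=\kappa(\rho)$. By (3), $q<2$, so $s:=\zeta(\rho,q)/q=2-2/q<1$. Choose $q'\in(q,3]$ with $(\rho'/\rho)^2(q'-1)\le q-1$. Nelson's (1973) hypercontractivity theorem states that $\|O_\lambda F\|_{q'}\le\|F\|_q$ when $\lambda^2(q'-1)\le q-1$. It gives $\zeta(\rho',q')\ge sq'$. Since $\zeta(\rho',1)=1>s$, concavity gives $\zeta(\rho',q)>sq=2(q-1)$. Hence $\kappa(\rho')>q$.

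*The expansion.* By concavity, the slopes of $\zeta$ on $[1,2]$ lie between $\zeta(\rho,3)-\zeta(\rho,2)$ and 1. The first quantity tends to 1 as $\rho\to0$. Hence $\mu-2(\kappa-1)=(2-\kappa)(1+o(1))$, which gives $2-\kappa\sim2-\mu\sim4\rho^2/\pi$. $\square$

### A.3. Conventions

Fix a small $\eta\in(0,\theta/4)$, and put
$$L=\varepsilon^{-\eta},\qquad \bar t=L^{-2/\theta}.$$
All estimates are for sufficiently small $\varepsilon$. A quantity is *negligible* if it is $O(\varepsilon^j)$ for every $j$.

Let $K_\varepsilon$ be the largest of $K$ and the quantities
$$\sup_{s,t}\frac{|\Xi_t-\Xi_s|}{\max(|t-s|,\varepsilon^2)^{1/2}},$$
for $\Xi=(B,W)$ on $[0,T+1]$ and $\Xi=N$ on $[0,T]$. By the Burkholder–Davis–Gundy inequality and Kolmogorov's criterion, the Hölder norms of these processes of any order below $1/2$ have all moments. So $\mathbb P(K_\varepsilon>\varepsilon^{-\nu})$ is negligible for each $\nu>0$.

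A diagonal argument gives a deterministic $\ell=\varepsilon^{-o(1)}$, with $\ell\ge\log^2(1/\varepsilon)$, such that $\Omega_\varepsilon=\{K_\varepsilon\le\ell\}$ has a complement of negligible probability. All integrands below have $L^2$ norms that grow at most polynomially in $1/\varepsilon$. Restricting them to $\Omega_\varepsilon$ therefore has a negligible effect.

For an $\mathbb F$-stopping time $\sigma\le T$, define
$$Z_t=\big[\alpha_\sigma\cdot(B_{\sigma+t}-B_\sigma)+\beta_\sigma\cdot(W_{\sigma+t}-W_\sigma)\big]/v_\sigma .$$
Given $\mathcal F_\sigma$, this is a standard Brownian motion, and $\mathbb G$ reveals a component with correlation $\rho_\sigma$. On $\Omega_\varepsilon$, for $t\le\bar t$ and $\sigma+t\le T$, we have $\ell^2t^{1/2+\theta}\le\sqrt t/L$. Hence
$$(X_{\sigma+t}-X_\sigma)/v_\sigma\le Z_t+\sqrt t/L.\tag{6}$$

### A.4. Proof of Proposition 2.2

Fix $\rho\in(\rho^*,1]$, or $\rho=1$ if $\rho^*=1$. Let $q=\kappa(\rho)$ and $\xi=\varepsilon^qL^{8+2/\theta}$.

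**Step 1: Blocks.** Let $t_0\in[\varepsilon^2,\bar t]$. Let $\sigma\le T$ be an $\mathbb F$-stopping time with $X_\sigma\le\sqrt{t_0}/\ell$ on $\{\sigma<T\}$. Put $t_k=L^{2k}t_0$, and let $n\le1/\eta$ be the last index with $t_n\le\bar t$. For $1\le k\le n$, define
$$E_k=\big\{Z_t-Z_{t_{k-1}}>-4\ell\sqrt{t_{k-1}}\ \text{ for all }t\in[t_{k-1},t_k]\big\},\qquad p_k=\mathbb P(E_k\mid\mathcal G_\sigma).$$
Because $W$ is a $\mathbb G$-Brownian motion, $p_k$ also equals $\mathbb P(E_k\mid\mathcal G_{\sigma+t_{k-1}})$. We claim:

> (F) On $\Omega_\varepsilon\cap E_k^c\cap\{\sigma+t_k\le T\}$, the process $X$ is negative throughout a subinterval of $[\sigma+t_{k-1},\sigma+t_k]$ of length $t_{k-1}$.

To see this, let $u$ be a time at which the inequality in $E_k$ fails. The modulus of continuity on $\Omega_\varepsilon$ gives $u-t_{k-1}\ge16t_{k-1}$. It also gives $Z_t\le-2\ell\sqrt{t_{k-1}}$ for $t\in[u-t_{k-1},u]$. For such $t$, (6) yields $X_{\sigma+t}/v_\sigma\le(2-2\ell)\sqrt{t_{k-1}}<0$.

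Next put $w_k=\varepsilon L^{2+1/\theta}\sqrt{t_k}$. Since $t_n>\bar t/L^2$,
$$\varepsilon\sqrt s\le\varepsilon\sqrt{t_0}+\sum_{k=0}^nw_k1\{s>t_k\},\qquad 0\le s\le T.\tag{7}$$
Define
$$y_k=\sum_{j=k}^nw_j\,p_{k+1}\cdots p_j,\qquad H=\{\sigma<T,\ \rho_\sigma\le\rho\}.$$
Given $\mathcal F_\sigma$, the $p_k$ are independent. Each is distributed as $\Pi_x$ with correlation $\rho_\sigma$ and $x=4\ell/\sqrt{L^2-1}$. On $H$, therefore, $\mathbb E[p_k^q\mid\mathcal F_\sigma]\le L^{-\zeta+o(1)}$, where $\zeta=\zeta(\rho,q)=2(q-1)\le q$.

Minkowski's inequality and the bound $L^{j-k}\le t_k^{-1/2}$ give
$$\|1_Hy_k\|_q\le\varepsilon^{-o(1)}w_k\sum_{j=k}^nL^{(j-k)(1-\zeta/q)}\le\varepsilon^{1-o(1)}L^{2+1/\theta}\,t_k^{(q-1)/q}.$$
Now use $(y-a)^+\le y^qa^{1-q}$ with $a=t_k/L^3$. The powers of $t_k$ cancel, and we obtain
$$\mathbb E\big[1_H(y_k-t_k/L^3)^+\big]\le\xi,\qquad 0\le k\le n.\tag{8}$$

Because $R_{\tau^*}=0$, the objective in Proposition 2.2 at $\tau$ is the sum of its values at $\tau\vee\tau^*$ and $\tau\wedge\tau^*$. We treat these two cases separately.

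**Step 2: Stopping late.** Let $\tau\ge\tau^*$, and use Step 1 with $\sigma=\tau^*$ and $t_0=\varepsilon^2$. Here $H=\{\sigma<T\}$ up to a null set, and the objective vanishes off $H$. Put
$$c_k=\mathbb P(\tau>\sigma+t_k\mid\mathcal G_\sigma),\qquad d_k=\mathbb P(\{\tau>\sigma+t_k\}\cap E_k^c\mid\mathcal G_\sigma).$$
The event $\{\tau>\sigma+t_{k-1}\}$ belongs to $\mathcal G_{\sigma+t_{k-1}}$, so $c_k\le p_kc_{k-1}+d_k$. Iterating this inequality gives
$$\sum_{k=0}^n w_kc_k\le1_Hy_0+\sum_{k=1}^ny_kd_k .$$
By (F) and Assumption 2.1(b), on $\Omega_\varepsilon$ each event $\{\tau>\sigma+t_k\}\cap E_k^c$ contributes at least $t_{k-1}/\ell\ge t_k/L^3$ to $A_\tau\le R_\tau$. These contributions come from disjoint time intervals. By (7) and (8), up to a negligible term,
$$\mathbb E\big[\varepsilon\sqrt{\tau-\tau^*}-R_\tau\big]\le\varepsilon^2+\mathbb E[1_Hy_0]+\sum_{k=1}^n\mathbb E\big[d_k(y_k-t_k/L^3)\big]\le(n+3)\xi .$$

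**Step 3: Stopping early.** Let $\tau\le\tau^*$. Only the event $\{\tau<\tau^*\}$ contributes. On $\Omega_\varepsilon$, the objective is negative if $X_\tau>\varepsilon^{1/3}$.

Otherwise, define the *scale* of $\tau$ as the smallest $x\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $X_\tau\le x$. Fix a scale $x\le2\varepsilon^{1/3}$, and put $t_0=(\ell x)^2\in[\varepsilon^2,\bar t]$. At this scale, on $\Omega_\varepsilon$,
$$R_\tau\ge x^2/(4\ell)-\varepsilon^2\ge2t_0/L^3-\varepsilon^2.\tag{9}$$
Define the visit times
$$\sigma_1=\inf\{t:X_t\le x\}\wedge T,\qquad \sigma_{i+1}=\inf\{t\ge\sigma_i+t_0:X_t\le x\}\wedge T.$$
If $\tau$ has scale $x$, it lies in some interval $[\sigma_i,\sigma_i+t_0)$ with $\sigma_i<\tau^*$.

Consider a visit $\sigma=\sigma_i$. On $\Omega_\varepsilon$, (6) shows that $Z_{t_0}\le-2\sqrt{t_0}$ forces $\tau^*\le\sigma+t_0$. Given $\mathcal F_\sigma$, this fall has a fixed probability $\gamma>0$. We draw two conclusions.

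First, $\mathbb P(\{\sigma_{i+1}<\tau^*\}\cap\Omega_\varepsilon)\le(1-\gamma)^i$. We may therefore ignore visits with $i>\ell$.

Second, the event $J=\{\sigma<\tau^*,\ \sigma+t_0<T,\ \rho_\sigma>\rho\}\in\mathcal F_\sigma$ has negligible probability. Indeed, on $J\cap\Omega_\varepsilon$, the fall would give $\tau^*<T$ and $\rho_{\tau^*}\ge\rho-2\ell^2t_0^\theta>\rho^*$, which has probability zero. Hence $\gamma\,\mathbb P(J)\le\mathbb P(\Omega_\varepsilon^c)$.

Let $Q\in\mathcal G_{\sigma+t_0}$ be the event that $\tau<\tau^*$, that $\tau$ has scale $x$, and that $\sigma\le\tau<\sigma+t_0$. On $Q\cap\Omega_\varepsilon\cap J^c$, (7) and (F) give
$$\varepsilon\sqrt{\tau^*-\tau}\le\varepsilon\sqrt{t_0}+1_H\sum_{k=0}^nw_k1_{E_1\cap\dots\cap E_k}.$$
The conditional expectation of the sum given $\mathcal G_{\sigma+t_0}$ is $y_0$. By (8) and (9), up to a negligible term, the contribution of $Q$ is at most
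$$\mathbb E\big[1_H(y_0-t_0/L^3)^+\big]+\big(\varepsilon\sqrt{t_0}-t_0/L^3\big)^++\varepsilon^2\le3\xi .$$
There are $O(\ell\log(1/\varepsilon))$ pairs $(x,i)$.

All these estimates are uniform in $\tau$. Steps 2 and 3 thus give $\Delta(\varepsilon)\le\varepsilon^{q-(8+2/\theta)\eta-o(1)}$. Let $\eta\downarrow0$ and $\rho\downarrow\rho^*$, and use the continuity of $\kappa$. $\square$

### A.5. Proof of Theorem 2.1

**Part (i).** We have $\mathbb EN_{\tau^*}=0$. The modulus of continuity of $N$ on $\Omega_\varepsilon$ gives, for every $\tau$,
$$\mathbb E[\varepsilon N_\tau]\le\varepsilon\ell\,\mathbb E|\tau-\tau^*|^{1/2}+2\varepsilon^2\ell.\tag{10}$$
Hence $\Gamma(\varepsilon)\le\Delta(\varepsilon\ell)+2\varepsilon^2\ell$. The claim follows from Proposition 2.2 and $\kappa\le2$.

**Part (ii).** We construct a dual policy that attains the rate. Fix $\rho\in(0,\rho^*)$, or $\rho=0$ if $\rho^*=0$. Let $q=\kappa(\rho)$ and $\zeta=2(q-1)$.

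*Step 1: A direction.* There are a deterministic unit vector $e$, a sign $\iota\in\{+1,-1\}$, and constants $T_1<T$ and $h_0>0$ such that, at $\sigma=\tau^*$, the event
$$H=\{\sigma<T_1,\ \ \alpha_\sigma\cdot e/v_\sigma>\rho,\ \ \iota\,h_\sigma\cdot e>h_0\}$$
has positive probability. Indeed, on $\{\tau^*<T,\ \rho_{\tau^*}>\rho\}$, the unit vectors with $\alpha_{\tau^*}\cdot e/v_{\tau^*}>\rho$ and $h_{\tau^*}\cdot e\ne0$ form a nonempty open set. We may thus choose $e$ from a countable dense set. If $\rho^*=0$, we drop the middle condition in $H$ and take $\iota=+1$, replacing $e$ by $-e$ if necessary.

Enlarge $K_\varepsilon$ to include $K'$ and the Hölder constant of $h$ for $T'=(T_1+T)/2$. On $H\cap\Omega_\varepsilon$, for $t\le\bar t$, we then have
$$(X_{\sigma+t}-X_\sigma)/v_\sigma\ge Z_t-\sqrt t/L,\qquad \iota\,h_{\sigma+t}\cdot e\ge h_0/2.\tag{11}$$
This holds for any $\mathbb F$-stopping time $\sigma$, with $H$ defined at that time.

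*Step 2: Two stopping times.* Let $t_0\le\bar t$, to be chosen in Step 3. We define $\mathbb F$-stopping times $\sigma\le\vartheta$, one of which is $\tau^*$.

- If $\iota=+1$, let $\sigma=\tau^*$ and $\vartheta=\inf\{t\ge\sigma+t_0:X_t\le0\}\wedge T$.
- If $\iota=-1$, let $\sigma=\inf\{t:X_t\le2\ell\sqrt{t_0}\}\wedge T$ and $\vartheta=\tau^*$.

In the second case, $\sigma\to\tau^*$ as $\varepsilon\downarrow0$. By continuity and Fatou's lemma, $\mathbb P(H)$ stays bounded away from zero. In both cases, the stopping time other than $\tau^*$ has regret at most $4\ell^3t_0$ on $H\cap\Omega_\varepsilon$.

Let $B'$ be an auxiliary scalar Brownian motion, independent of everything else. On $H$, put $\lambda=\rho v_\sigma/(\alpha_\sigma\cdot e)\in[\rho,1]$. Put $\lambda=1$ off $H$, and also when $\rho^*=0$. Define
$$Y_t=\lambda\,e\cdot(B_{\sigma+t}-B_\sigma)+\sqrt{1-\lambda^2}\,B'_t .$$
Given $\mathcal F_\sigma$, on $H$, the pair $(Z,Y)$ consists of Brownian motions with correlation $\rho$. The conditional probabilities in Step 3 refer to this law.

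Let $\phi$ be the indicator of an event determined by $Y$. Consider the policy that switches from $\tau^*$ to the other stopping time on $H\cap\{\phi=1\}$. For each fixed path of $B'$, this is a $\mathbb G$-stopping time. Since $\mathbb E\phi$ is also the conditional mean of $\phi$ given $\mathcal F_\sigma$, up to a negligible term,
$$\Gamma(\varepsilon)\ge\varepsilon\,\iota\,\mathbb E[1_H\phi\,(N_\vartheta-N_\sigma)]-4\ell^3t_0\,\mathbb E\phi.\tag{12}$$

*Step 3: Favorable paths.* For an integer $n\ge1$, put $t_n=\bar t/2$ and $t_k=L^{2(k-n)}t_n$ for $0\le k\le n$. Define
$$
\begin{aligned}
E_0&=\{Z>-\sqrt{t_0}\text{ on }[0,t_0],\ Z_{t_0}\ge3\sqrt{t_0}\},\\
E_k&=\{Z-Z_{t_{k-1}}>-\sqrt{t_{k-1}}\text{ on }[t_{k-1},t_k],\ Z_{t_k}-Z_{t_{k-1}}\ge3\sqrt{t_k}\},\quad1\le k\le n,\\
E_{n+1}&=\{Z-Z_{t_n}>-\sqrt{t_n}\text{ on }[t_n,2t_n]\}.
\end{aligned}
$$
Suppose all these events occur. Then $Z\ge2\sqrt{t_{k-1}}$ on the $k$th block for each $k\ge1$. On $H\cap\Omega_\varepsilon$, (11) shows that $X>0$ on $[\sigma+t_0,\sigma+2t_n]$. When $\iota=-1$, we have $X_\sigma/v_\sigma\ge2\sqrt{t_0}$, so $X>0$ on $[\sigma,\sigma+t_0]$ as well. In both cases, $\vartheta\ge\sigma+2t_n$.

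For $1\le k\le n$, the variables $p_k=\mathbb P(E_k\mid Y)$ are independent increasing functionals of $Y$. Their common law does not depend on $n$. By (4), $\mathbb E[p_k^q]\ge L^{-\zeta-o(1)}$.

Values of $p_k$ below $L^{-2}$ contribute at most $L^{-2q}=L^{-\zeta-2}$ to this moment. Splitting $[L^{-2},1]$ into $O(\log L)$ dyadic intervals, we find a level $a\in(0,1]$ such that
$$a^q\,\mathbb P(p_k\ge a)\ge L^{-\zeta-o(1)}.\tag{13}$$
In particular, $aL^2\ge L^{2/q-o(1)}\ge L^{1/2}$. Let $n$ be the least integer with $(aL^2)^n\ge1/\varepsilon$. Then
$$n\le1+2/\eta,\qquad 1/\varepsilon\le(aL^2)^n\le L^2/\varepsilon.\tag{14}$$
This fixes $t_0$. Finally, take
$$\phi=\phi_1\,1\{Y_{2t_n}>Y_{t_n}\},\qquad \phi_1=1\{p_k\ge a\text{ for }1\le k\le n\}.$$

*Step 4: The gain.* The functional $\phi$ is increasing. By Lemma A.1, $\phi=\mathbb E\phi+\int_0^{2t_n}\psi\,dY$ with $\psi\ge0$. On $[t_n,2t_n)$, we have $\psi=\phi_1\psi'$, where
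$$\psi'_s=\frac{1}{\sqrt{2\pi(2t_n-s)}}\exp\Big(-\frac{(Y_s-Y_{t_n})^2}{2(2t_n-s)}\Big).$$
Apply the Itô isometry in the filtration generated by $\mathcal F_{\sigma+t}$ and $B'$ up to time $t$. This gives
$$\iota\,\mathbb E[1_H\phi\,(N_\vartheta-N_\sigma)]=\mathbb E\Big[1_H\lambda\int_0^{(\vartheta-\sigma)\wedge2t_n}\psi_s\,\iota\,h_{\sigma+s}\cdot e\,ds\Big].$$
By (11), the integrand is nonnegative on $H\cap\Omega_\varepsilon$. We may therefore keep only the times in $[t_n,2t_n]$ and the event $E_0\cap\dots\cap E_{n+1}$.

The blocks are independent. The probability $\mathbb P(E_0)$ is a positive constant, and $\mathbb E[1_{E_k}1\{p_k\ge a\}]\ge a\,\mathbb P(p_k\ge a)$. By scaling, $\mathbb E[1_{E_{n+1}}\int_{t_n}^{2t_n}\psi'_s\,ds]$ is a positive constant times $\sqrt{t_n}$. Up to a negligible term, the last display is thus at least $c_1\sqrt{t_n}\,a^n\,\mathbb E\phi_1$, where $c_1>0$ does not depend on $\varepsilon$.

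By (14), $\varepsilon\sqrt{t_n}\,a^n\ge t_0/\sqrt{t_n}\ge L^{1/\theta}t_0$. This dominates the cost $4\ell^3t_0$ in (12). Hence $\Gamma(\varepsilon)\ge t_0\,\mathbb E\phi_1$, up to a negligible term. Using (13), (14), and $\zeta=2q-2$, we find
$$t_0\,\mathbb E\phi_1\ge t_nL^{-2n}a^{-qn}L^{-\zeta n}\varepsilon^{o(1)}=t_n(aL^2)^{-qn}\varepsilon^{o(1)}\ge\varepsilon^{q+(4+2/\theta)\eta+o(1)}.$$
Let $\eta\downarrow0$ and $\rho\uparrow\rho^*$. Together with part (i), this proves part (ii). $\square$

### A.6. Proof of Corollary 2.1

Write $\kappa=\kappa(\rho^*)<2$ and $d=\mathbb E|\tau_\varepsilon-\tau^*|^{1/2}$. By (10),
$$\Gamma(\varepsilon)/2+\mathbb ER_{\tau_\varepsilon}\le\varepsilon\ell d+2\varepsilon^2\ell .$$
Theorem 2.1(ii) then gives $d\ge\varepsilon^{\kappa-1+o(1)}$. The same inequality gives
$$\Delta(2\varepsilon\ell)\ge2\varepsilon\ell d-\mathbb ER_{\tau_\varepsilon}\ge\varepsilon\ell d-2\varepsilon^2\ell .$$
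Proposition 2.2 then gives $d\le\varepsilon^{\kappa-1-o(1)}$. $\square$

### A.7. Proof of Proposition 3.1

By a change of numeraire, $V_t=e^{-rt}S^2_t\,U(t,S^1_t/S^2_t)$. Here $U(t,s)$ is the price of an American put with strike 1, interest rate $\delta$, and volatility $v$. We use the following facts about this put.

- Its exercise boundary $b$ is positive, continuous, and nondecreasing on $[0,T]$. Smooth fit holds, $U_t\le0$, and the Black–Scholes equation holds above $b$. The early exercise premium accrues at rate $\delta$ below $b$ (Peskir and Shiryaev 2006, §25).
- The derivative $U_{ss}$ is locally bounded for $t<T$ (Jaillet et al. 1990).
- The boundary is continuously differentiable on $[0,T)$ (Chen and Chadam 2007).

Take $X_t=\log\big(S^1_t/(S^2_tb(t))\big)$, $\alpha=c\sigma_1-\sigma_2$, $\beta=\sigma_1\sqrt{1-c^2}$, and $\theta=1/4$. Then $D(s,t)$ is a constant multiple of $t-s$, less $\log(b(t)/b(s))$. Monotonicity of $b$ gives the bound on $D$ in (a), and differentiability gives the bound in (c). The form of $A$ in (b) holds with $f_t=\delta e^{-rt}S^2_t$.

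Next, $V_t-g_t=e^{-rt}S^2_t\,u(t,X_t)$ for $t<T$, where $u(t,x)=U(t,b(t)e^x)-1+b(t)e^x$. We have $u=u_x=0$ at $x=0$. For $x>0$,
$$\tfrac12v^2u_{xx}+(\delta-\tfrac12v^2)u_x=\delta+\delta u-U_t\ge\delta .$$
Integrating shows that $u$ is at least a positive constant times $\min(x,1)^2$, uniformly in $t<T$. For $t\le T'$, the bound on $U_{ss}$ gives $u\le Cx^2$ when $x\le1$. For larger $x$, we use $V_t-g_t\le e^{-rt}S^1_t$.

The suprema of $S^1$, $S^2$, and $1/S^2$ have all moments, which supplies $K$ and $K'$. Finally, $\mathbb P(\tau^*<T)>0$ because $v>0$, and $\rho_t=|\alpha|/v$ is constant. $\square$
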